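\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1: }}
  {\hfill$\square$\par\smallskip}

\title{\LARGE \bf A zero--one law for source seeking by Braitenberg
  vehicles with temporal perception and steering noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Braitenberg vehicle 3a is a classical model of animal taxis, and it
  has been extended so that its wheels also respond to the rate of
  change of the stimulus. The stability analysis of that extension was
  local and noise free, and the case of noisy sensors read through a
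  band-pass filter was left open. This paper solves that case globally
  for a small-vehicle model in which noise acts only on the steering,
  the direct connection is affine and vanishes at the peak value, and
  the filter is linear and obeys a gain bound. The stimulus is smooth,
  has a unique non-degenerate global maximum, and flattens out far
  away. It may have any number of local maxima. We compute a number
  $\Gamma$ that depends on the vehicle and the noise, but not on the
  stimulus. If $\Gamma>0$, the vehicle converges almost surely to the
  global maximum from every initial state. If $\Gamma\le0$, its
  trajectory is almost surely dense in the plane, unless it starts at
  rest on the source. Hence the noisy standard vehicle converges
  exactly when its sensors are farther apart than its wheels, while
  under sensor noise a sufficiently fast temporal connection makes
  every geometry converge. We also compare typical arrival times from
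  a random pose under strong mechanical heading noise. On single-peaked
  stimuli the unfiltered temporal connection keeps this time bounded,
  whereas for standard vehicles of given geometry and top speed it
  grows at least linearly with the noise intensity, however they are
  tuned.
\end{abstract}

\section{Introduction}

Braitenberg vehicles \cite{braitenberg} explain the movement of an
animal towards a source with two sensors, two wheels and the wires
between them. In vehicle 3a each sensor slows down the wheel on its own
side, so the vehicle turns towards the stimulus and stops where it is
strongest. Motivated by evidence that animals also react to temporal
changes, Peque\~no-Zurro, Shaikh and Ra\~n\'o \cite{source} added a
crossed connection carrying the time derivative of each reading. They
analysed the closed loop around a straight trajectory in a parabolic
stimulus and found faster convergence. They also noted that a noisy
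signal has to be band-pass filtered rather than differentiated, and
proposed the stochastic analysis as future work. Two questions are
therefore open. Does the noisy vehicle converge to the source at all?
And does the temporal connection achieve anything that retuning the
standard vehicle could not? This paper answers both for a small-vehicle
model with noisy steering.

The deterministic standard vehicle is only conditionally stable. The
work in \cite{rano14} shows that even parabolic stimuli produce
oscillations and periodic trajectories. In \cite{reinhardt} the paths
of a small vehicle with sensors on its motors are identified with light
rays, and this is used to design fields for microrobots. Sensor noise
was introduced in \cite{rano15} and \cite{rano17}. The work in
\cite{rano21} approximates the stimulus close to the source and gives
conditions for the mean trajectory to converge with bounded
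dispersion. These stochastic works have no temporal connection, and
their noise models differ from ours.

The closest calculations come from physics. The different effects of
position dependent speed and of temporal sensing on a random walk are
described in \cite{schnitzer}, and the drift caused by a linear
response kernel is computed in \cite{degennes}. The work in
\cite{mijalkov} studies a robot with one sensor, a randomly diffusing
heading and a delayed speed response, and derives its effective
diffusion by a multiscale expansion. The planar operator of our
Lemma~\ref{lem:exp} reduces to theirs when steering, filtering and
sensor noise are removed. Our zero--one law takes no limit in the noise
or in the filter.

Control theory offers other source seekers for unicycles. Their
guarantees are typically local or semi-global, for quadratic or
radially symmetric fields \cite{lin,yilmaz,wang}. Local maxima have
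been addressed by climbing a spatial average of the signal
\cite{suttner}, and by random tumbling that distributes the agents
according to the signal \cite{mesquita}. The work in
\cite{elamvazhuthi} obtains global stability from noise that vanishes
at the target, using the position of the robot relative to it.

To our knowledge, no necessary and sufficient condition for global
convergence of a noisy vehicle 3a was known, even without the temporal
connection. Our main contribution is such a condition, valid for
stimuli with any number of local maxima. The proof uses perturbed
Lyapunov functions \cite{kushner} and the supermartingale approach to
recurrence and stability \cite{khasminskii}.
Section~\ref{sec:model} sets up the model, states its assumptions and
proves the zero--one law. Section~\ref{sec:comp} evaluates the
criterion, treats the unfiltered controller of \cite{source} and
compares arrival times. Section~\ref{sec:concl} discusses what remains
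open.

\section{Stochastic model of the dynamic Braitenberg vehicle 3a}
\label{sec:model}

The vehicle has position $\x$, heading $\theta$ and wheelbase $d$. Put
$\hat e=[\cos\theta,\sin\theta]$, $\hat e_p=[-\sin\theta,\cos\theta]$
and $r=|\x|$. The left and right sensors sit at
$\x\pm\frac{\delta}{2}\hat e_p$, and $k=\delta/d>0$. For a stimulus $S$
with Hessian $HS$ we write $S_e=\nabla S\cdot\hat e$ and
$S_p=\nabla S\cdot\hat e_p$. We assume the following.

\smallskip\noindent\textbf{(A1)} $S$ is of class $C^\infty$,
$S(\x)<S(\zero)$ for $\x\ne\zero$, and $HS(\zero)$ is negative
definite. As $r\to\infty$ we have $\limsup S<S(\zero)$,
$|HS|=O(r^{-2})$, and $|\nabla S|=O(r^{-1-\epsilon})$ for some
$\epsilon\in(0,1)$.\smallskip

For instance, any finite sum of Gaussian or smoothed inverse-square
sources qualifies if its highest peak is unique and non-degenerate.

The wiring is that of \cite{source}, with an affine direct connection
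and a filter $B$ in place of the derivative. If $y_l$ and $y_r$ are the
readings, the wheel speeds are
\begin{align*}
 v_r&=c\,[S(\zero)-y_r]+By_l,\\
 v_l&=c\,[S(\zero)-y_l]+By_r,
\end{align*}
where $c>0$. A non-linear characteristic common to both connections
can be absorbed in $S$. We put $F(\x)=c[S(\zero)-S(\x)]$. The filter
has transfer function
\[ B(s)=s\,h^T(sI-M)^{-1}g, \]
where $M$ is Hurwitz and $(M,g,h^T)$ is controllable and observable.
Thus $By$ is the convolution of $\dot y$ with $b(t)=h^Te^{Mt}g$. A
typical band-pass filter is $B(s)=\alpha s/(1+\tau s)^2$, for which
$b(0)=0$ and $\int|b|=\alpha$. The standard vehicle has $b=0$ and no
filter states. The bound $\alpha\sup|\nabla S|<1$ of \cite{source}
becomes:

\smallskip\noindent\textbf{(A2)} $b(0)\ge0$ and
$\sup|\nabla S|\int_0^\infty|b(t)|\,\dd t<1$.\smallskip

Let each sensor carry independent white noise of amplitude
$\sigma d/\sqrt2$. To first order in the size of the vehicle,
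$(y_l-y_r)/d$ equals $kS_p$ plus white noise of amplitude $\sigma$. The
mean of the two readings differs from $S(\x)$ by a term $O(\delta^2)$
and by a noise of intensity $\sigma^2d^2/4$. We drop both second order
terms, which extends the usual Taylor truncation to the noisy case. We
also allow a mechanical disturbance of the heading, of intensity $D$.
The relations $v=(v_r+v_l)/2$ and $\omega=(v_r-v_l)/d$ then give the
model studied in this paper:
\begin{equation}\label{eq:model}
\begin{aligned}
 \dot\x&=v\hat e, & v&=F(\x)+h^T\xi,\\
 \dot\xi&=M\xi+g\,vS_e, & \theta&=\psi+h^T\zeta,\\
 \dd\zeta&=M\zeta\,\dd t+g\,\dd Y, & \dd Y&=kS_p\,\dd t+\sigma\,\dd W,\\
 \dd\psi&=c\,\dd Y+\sqrt{2D}\,\dd W'.
\end{aligned}
\end{equation}
Here $W$ and $W'$ are independent Brownian motions. The filter states
$\xi$ and $\zeta$ belong to the mean and to the difference of the
readings. The state is $X=(\x,\xi,\psi,\zeta)$, with $\psi$ taken
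modulo $2\pi$. The set $\mathcal R=\{\x=\zero,\xi=0\}$, where the
vehicle is at rest on the source, is invariant. At least one noise must
be present:

\smallskip\noindent\textbf{(A3)} $\sigma\ge0$, $D\ge0$ and
$D_0=D+\sigma^2c^2/2>0$.\smallskip

In a uniform stimulus the stationary autocorrelation of the heading is
\begin{multline}\label{eq:rho}
 \rho(t)=\exp\Big(-Dt-\frac{\sigma^2}{2}\int_0^t[c+b(s)]^2\dd s\\
 -\frac{\sigma^2}{2}\int_0^\infty[b(t+s)-b(s)]^2\dd s\Big).
\end{multline}
Define $J_0=\int_0^\infty\rho\,\dd t$, $J_1=\int_0^\infty b\rho\,\dd t$
and
\begin{equation}\label{eq:Gamma}
 \Gamma=(k-1)\,cJ_0+(k+1)\,J_1 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and start (\ref{eq:model}) at any state outside
$\mathcal R$.

(i) If $\Gamma>0$, then almost surely $\x_t\to\zero$. Moreover,
$t^\gamma|\x_t|\to0$ for every $\gamma<1/2$.

(ii) If $\Gamma\le0$, then almost surely $\x_t$ visits every open disc
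of the plane at arbitrarily large times.
\end{theorem}

Noise is needed in (i). A noiseless vehicle that starts at a large
distance $R$, facing outwards with its filter at rest, turns by only
$O(R^{-\epsilon})$ and escapes.

We start with some elementary facts. Below, $C$ and $\kappa$ denote
positive constants that may change from line to line. Choose filter
coordinates in which $u^TMu\le-\lambda|u|^2$ for all $u$, with
$\lambda>0$. Variation of constants gives
\[ v_t=F(\x_t)+h^Te^{Mt}\xi_0+\int_0^tb(t-s)\,v_sS_e\,\dd s. \]
Since $F$ is bounded, (A2) bounds $|v_t|$ by a constant $\bar v$, and
solutions exist for all time. We have $|\nabla S|\le C/(1+r)$ and
$1+r_t\le(1+r_s)(1+\bar v(t-s))$ for $s\le t$. Inserting these in the
variation of constants formula for $\xi$ gives
\begin{equation}\label{eq:apriori}
 |v_t|\le\bar v,\qquad |\xi_t|\le \frac{C}{1+r_t}.
\end{equation}
These constants depend on the initial state but not on the noise path.
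Also $|\dot\x|+|\dot\xi|\le C(r+|\xi|)$, so $\mathcal R$ is never
reached from outside in finite time.

The noise in (\ref{eq:model}) is additive. On a bounded time interval
the solution is therefore a continuous function of the initial state
and the noise path. By Fatou's lemma and the full support of Wiener
measure we obtain:

\smallskip\noindent\textbf{(P1)} The probability of an open set of
trajectories on a bounded interval is lower semicontinuous in the
initial state. It is positive if one noise path produces a trajectory
in the set.\smallskip

Every smooth heading path with the correct initial value is produced
by some noise path. Indeed, $\theta(\cdot)$ determines $\x$ and $\xi$.
If $D>0$, set $W=0$, solve for $\zeta$ and read off $W'$. If
$\sigma>0$, set $W'=0$ and
$\dot Y=(\dot\theta-h^TM\zeta)/(c+b(0))$, solve the resulting linear
equation for $\zeta$ and read off $W$.

\subsection{From the closed-loop equations to a planar diffusion}

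Both near the source and far from it, the vehicle forgets its heading
before it has moved by a noticeable fraction of $r$. The quantity
$\eta=r/(1+r^2)$ is small in both regions, so one expansion serves for
both. By (A1),
\begin{equation}\label{eq:symbols}
 \kappa r\eta\le F\le Cr\eta,\quad |\nabla S|\le C\eta,\quad
 F|HS|\le C\eta^2 .
\end{equation}
With $N=c\,\partial_\psi+g\cdot\nabla_\zeta$, the generator of
(\ref{eq:model}) is
\begin{align*}
 L&=L_0+kS_pN+v\hat e\cdot\nabla_{\x}+(M\xi+gvS_e)\cdot\nabla_\xi,\\
 L_0&=M\zeta\cdot\nabla_\zeta+\tfrac12\sigma^2N^2+D\partial_\psi^2 .
\end{align*}
We compare it with the planar operator
\begin{equation}\label{eq:planar}
 \mathcal L\phi=\tfrac12J_0F^2\Delta\phi
   +\tfrac12\Gamma F\,\nabla S\cdot\nabla\phi .
\end{equation}
Since $\log r$ is harmonic, near the source $\mathcal L\log r$ has the
sign of $-\Gamma$, whatever the shape of the peak. This is why the
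criterion does not depend on the stimulus.

\begin{lemma}\label{lem:exp}
Let $\phi$ and $w>0$ be smooth on an open subset of the plane, with
$|\nabla^j\phi|\le Kr^{-j}$ for $j=1,2,3$ and $\eta^3\le Kw$. There is
a smooth function $V$ of the state such that
\begin{gather}
 \big|V-\phi-w|\zeta|^2\big|\le C\eta+\tfrac12w|\zeta|^2,
   \label{eq:Vsize}\\
 LV\le\mathcal L\phi+w\,(C-\lambda|\zeta|^2).\label{eq:Vdrift}
\end{gather}
These inequalities hold at every state where
$|v||\nabla w|\le\lambda w/4$ and either $|\xi|\le KF\eta$ or $\phi$
vanishes near $\x$. The constant $C$ depends only on $K$ and the model.
\end{lemma}

\begin{pf}
Let $P_t$ be the semigroup of $L_0$. Let $\langle\cdot\rangle$ denote
the average under its stationary law, in which $\psi$ is uniform and
$\zeta$ is an independent centred Gaussian vector with covariance
$\sigma^2\int_0^\infty e^{Ms}gg^Te^{M^Ts}\dd s$. For a wave
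$f=e^{i(m\psi+q^T\zeta)}$, a Gaussian integral gives
\begin{multline}\label{eq:wave}
 P_tf=\exp\Big(im\psi+iq^Te^{Mt}\zeta-m^2Dt\\
 -\frac{\sigma^2}{2}\int_0^t(mc+q^Te^{Ms}g)^2\dd s\Big).
\end{multline}
Let $q$ range over a bounded set. If $m\ne0$, then $P_tf$ and its
derivatives are $O(e^{-m^2D_0t})$. If $m=0$, then
$P_tf-\langle f\rangle=O(e^{-\lambda t}(1+|\zeta|))$, and its
derivatives are $O(e^{-\lambda t})$.

\emph{First correction.} Identify plane vectors with complex numbers,
so that $\hat e=e^{i\theta}$ and $\hat e_p=i\hat e$. A dot still
denotes the real scalar product. Put $E_t=P_t\hat e$ and
\[ \chi=\int_0^\infty E_t\,\dd t,\qquad
   \Lambda=\int_0^\infty e^{M^Tt}h\,E_t\,\dd t . \]
These functions of $(\psi,\zeta)$ are bounded, with bounded
derivatives. They satisfy $L_0\chi=-\hat e$ and
$L_0\Lambda+M^T\Lambda=-h\hat e$. Hence $U=F\chi+\xi^T\Lambda$
satisfies $(L_0+M\xi\cdot\nabla_\xi)U=-v\hat e$. Using
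$\nabla F=-c\nabla S$ we get
\begin{multline*}
 L(\phi+U\cdot\nabla\phi)=v\,U\cdot H\phi\,\hat e\\
 +\big[kS_pNU+vS_e(g^T\Lambda-c\chi)\big]\cdot\nabla\phi .
\end{multline*}
By (\ref{eq:symbols}), $F^j|\nabla^j\phi|\le C\eta^j$. If
$|\xi|\le KF\eta$, replacing $v$ by $F$ and $U$ by $F\chi$ therefore
changes the right side by $O(\eta^3)$. The result is
\[ Q=F^2\chi\cdot H\phi\,\hat e
   +F\big[kS_pN\chi+S_e(g^T\Lambda-c\chi)\big]\cdot\nabla\phi . \]

\emph{The average of $Q$.} By (\ref{eq:wave}), $e^{-i\theta}E_t$
depends only on $\zeta$, and its average is the real number $\rho(t)$.
Moreover $NE_t=i(c+b(t))E_t$ and $g^T\Lambda=\int_0^\infty bE_t\,\dd t$.
Under the stationary law $\theta$ is uniform and independent of
$\zeta$. Averaging over $\zeta$ at fixed $\theta$ thus replaces $\chi$,
$g^T\Lambda$ and $N\chi$ by $J_0\hat e$, $J_1\hat e$ and
$(cJ_0+J_1)\hat e_p$. Both $\hat e\hat e^T$ and $\hat e_p\hat e_p^T$
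average to $I/2$, and $k(cJ_0+J_1)+J_1-cJ_0=\Gamma$. Therefore
$\langle Q\rangle=\mathcal L\phi$.

\emph{Second correction.} Write $Q=\sum_jA_j(\x)f_j(\psi,\zeta)$,
where the $A_j$ are the entries of $F^2H\phi$ and
$F\nabla S\nabla\phi^T$. By (\ref{eq:symbols}), $|A_j|\le C\eta^2$ and
$F|\nabla A_j|\le C\eta^3$. Each $f_j$ is an integral, against a finite
complex measure, of waves with $m\in\{0,\pm2\}$ and $|q|\le2|h|$. So
\[ u_j=\int_0^\infty(P_tf_j-\langle f_j\rangle)\,\dd t \]
is smooth, with $|u_j|\le C(1+|\zeta|)$, $|Nu_j|\le C$ and
$L_0u_j=\langle f_j\rangle-f_j$. It follows that
\[ L(A_ju_j)=A_j(\langle f_j\rangle-f_j)+O(\eta^3(1+|\zeta|)). \]
For $\Phi=\phi+U\cdot\nabla\phi+\sum_jA_ju_j$ we obtain
\begin{align*}
 |\Phi-\phi|&\le C(\eta+\eta^2|\zeta|),\\
 |L\Phi-\mathcal L\phi|&\le C\eta^3(1+|\zeta|).
\end{align*}
Where $\phi$ vanishes locally so does $\Phi$, and no condition on $\xi$
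is needed.

Finally, put $V=\Phi+w|\zeta|^2$. Since $\nabla S$ is bounded,
\begin{equation}\label{eq:zeta}
 L|\zeta|^2\le C-\tfrac32\lambda|\zeta|^2 .
\end{equation}
Hence $L(w|\zeta|^2)\le w(C-\frac54\lambda|\zeta|^2)$. Young's
inequality and $\eta^3\le Kw$ absorb the terms linear in $|\zeta|$,
which proves (\ref{eq:Vsize}) and (\ref{eq:Vdrift}).
\end{pf}

\subsection{Motion away from the source}

For either sign of $\Gamma$, the vehicle cannot be lost at infinity or
held for ever by a local maximum.

\begin{lemma}\label{lem:rec}
For each initial state there is a compact set $\mathcal K$ of states
such that all the times $T_n=\inf\{t\ge n:X_t\in\mathcal K\}$,
$n=1,2,\dots$, are almost surely finite.
\end{lemma}

\begin{pf}
Take a smooth $\phi$ equal to $0$ for $r\le1$ and to
$\log r-r^{-\epsilon/2}$ for $r\ge2$. Take $w=(\ell^2+r^2)^{-3/2}$
with $\ell=6\bar v/\lambda$. By (\ref{eq:apriori}),
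Lemma~\ref{lem:exp} applies along the whole trajectory, and $V$ is
bounded below along it.

For large $r$ we have
$\Delta\phi=-\frac14\epsilon^2r^{-2-\epsilon/2}$,
$\nabla S\cdot\nabla\phi=O(r^{-2-\epsilon})$ and $w=O(r^{-3})$. So
(\ref{eq:Vdrift}) gives $LV\le-w$ when $r$ exceeds some $R$. It gives
the same for $r\le R$ when $|\zeta|$ exceeds some $Z$.

Stop the process $V(X_t)+\int_n^tw\,\dd s$, $t\ge n$, on entering
$\{r\le R,|\zeta|\le Z\}$. It is a local supermartingale bounded below,
so it converges. If it were never stopped, $r_t$ would be bounded by
(\ref{eq:Vsize}) while $\int^\infty w\,\dd s$ would be finite. This is
impossible. Adding the bound (\ref{eq:apriori}) on $\xi$ defines
$\mathcal K$.
\end{pf}

Let $\mathcal F_t$ be the filtration of the noise. L\'evy's zero--one
law states that $\Prob(\mathcal E\mid\mathcal F_{T_n})$ converges
almost surely to the indicator of the event $\mathcal E$. We use it in
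the following form.

\smallskip\noindent\textbf{(P2)} If
$\Prob(\mathcal E\mid\mathcal F_{T_n})\ge p_0>0$ for all large $n$,
then $\Prob(\mathcal E)=1$.\smallskip

\begin{lemma}\label{lem:reach}
Let $Z_0=1+k|g|\sup|\nabla S|/\lambda$, $\x_1\ne\zero$ and $a>0$. The
probability of reaching
\[ \{|\x-\x_1|<a,\ |\xi|<a,\ |\zeta|<Z_0\} \]
is bounded away from zero on every compact set of initial states
disjoint from $\mathcal R$.
\end{lemma}

\begin{pf}
By (P1) it suffices to find one suitable noise path for each initial
state outside $\mathcal R$. First replace $\hat e$ by a control
$\mathbf u$ in the closed unit disc:
\[ \dot\x=v\mathbf u,\qquad
   \dot\xi=M\xi+gv\,\nabla S\cdot\mathbf u . \]
If $\x=\zero$, hold $\mathbf u=0$ until $v=h^Te^{Mt}\xi_0\ne0$, which
happens by observability, and then move off the origin. Next hold
$\mathbf u=0$ until $\xi$ is very small. Then follow a smooth curve to
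$\x_1$ that avoids the origin, at a small constant speed $\nu$. Along
it $|\xi|$ exceeds its starting value by at most $C\nu$, and $F$ is
bounded away from zero. So for small $\nu$ the control
$\mathbf u=\dot\x/v$ is admissible and we arrive with $|\xi|<a$. The
arrival time $T$ can be made as large as we wish.

The disc is the convex hull of the circle. Hence $\mathbf u$ is a
weak-$*$ limit on $[0,T]$ of unit vectors $\hat e$ with smooth headings
and the prescribed initial value. The equations are affine in the
control, so the corresponding solutions converge uniformly. Some smooth
heading path, and thus some noise path, brings $(\x,\xi)$ into the
required open set at time $T$.

If $\sigma=0$, then $|\zeta_T|\le e^{-\lambda T}|\zeta_0|+Z_0-1<Z_0$
for large $T$. If $\sigma>0$, controllability lets $Y$ steer $\zeta$ to
zero in an arbitrarily short additional time. Meanwhile $(\x,\xi)$
stays in the open set, because its velocity is bounded.
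\end{pf}

\subsection{Motion close to the source}

The filter gives the vehicle momentum, so it can cross the source at
non-zero speed. We must show that this regime ends. Choose $K_1>0$ with
$|g|F|\nabla S|\le\frac14\lambda K_1r^3$. For $r\le r_0$, with $r_0$
small, and $\xi\ne0$,
\begin{equation}\label{eq:xi}
 \frac{\dd}{\dd t}|\xi|\le-\tfrac34\lambda|\xi|+\tfrac14\lambda K_1r^3 .
\end{equation}
Call a state \emph{slow} if $0<r\le r_0$ and $|\xi|\le K_1r^3$. At slow
states $|v|\le Cr^2$, so after reducing $r_0$ we have
$|v||\nabla r^3|\le\lambda r^3/4$ there. This has two consequences.

First, $|\xi|-K_1r^3$ has negative derivative wherever it vanishes, so
a slow trajectory stays slow until $r=r_0$. Second,
Lemma~\ref{lem:exp} applies at slow states with $w=r^3$, and its
constant does not grow if $r_0$ is reduced further. For $a<r_0$ and
$Z>0$ define the open set
\[ \mathcal G_{a,Z}=\{r<a,\ |\xi|<K_1a^3,\ |\zeta|<Z\}. \]

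\begin{lemma}\label{lem:slow}
From any state in $\mathcal G_{a,Z}\setminus\mathcal R$, the first time
$t_1$ at which the state is slow is almost surely finite. Moreover
$r_{t_1}<a$ and $\E[r_{t_1}^3|\zeta_{t_1}|^2]\le(Z^2+C)a^3$.
\end{lemma}

\begin{pf}
Before $t_1$ we have $K_1r^3<|\xi|$. By (\ref{eq:xi}), $|\xi|$ then
decays at rate at least $\lambda/2$, which keeps $r$ below $a$. Hence
$r_{t_1}^3<a^3e^{-\lambda t_1/2}$. By (\ref{eq:zeta}), It\^o's formula
and Fatou's lemma,
$\E[e^{-\lambda t_1/2}|\zeta_{t_1}|^2;\,t_1<\infty]\le Z^2+C$. It
remains to exclude the event $\{t_1=\infty\}$.

On this event $\xi_t\ne0$, $|\xi_{t+s}|\le e^{-\lambda s/2}|\xi_t|$ and
$\x_t\to\zero$. Therefore
\[ r_t\le C\int_t^\infty(r_s^2+|\xi_s|)\,\dd s . \]
Inserting $r\le C|\xi|^{1/3}$ gives $r\le C|\xi|^{2/3}$, and inserting
that gives $r\le C|\xi|$. Thus $F$ and $vS_e$ are $O(|\xi|^2)$, and
variation of constants yields
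\[ \int_0^\infty|v_{t+s}-h^Te^{Ms}\xi_t|\,\dd s\le C|\xi_t|^2 . \]
The first coordinate of $\x_t$ equals
$-\int_0^\infty v_{t+s}\cos\theta_{t+s}\,\dd s$. Let
$u_t=\pm\xi_t/|\xi_t|$, with the plus sign when that coordinate is
non-negative. On $\{t_1=\infty\}$ we obtain, for all $t$,
\begin{equation}\label{eq:aim}
 \int_0^\infty h^Te^{Ms}u_t\cos\theta_{t+s}\,\dd s\le Ce^{-\lambda t/2}.
\end{equation}

By observability,
$m_0=\min_{|u|=1}\int_0^\infty|h^Te^{Ms}u|\,\dd s$ is positive. Fix $T$
with $\int_T^\infty|h|e^{-\lambda s}\dd s<m_0/4$. For every initial
state and unit vector $u$, the event
\[ \int_0^Th^Te^{Ms}u\cos\theta_s\,\dd s>m_0/2 \]
has positive probability, since some smooth heading path realises it.
As in (P1), this probability is jointly lower semicontinuous in the
state and $u$. It is therefore at least some $p_0>0$ for states in
$\mathcal K$.

If this event occurs after $T_n$ with $u=u_{T_n}$, the left side of
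(\ref{eq:aim}) exceeds $m_0/4$. For large $n$ this violates
(\ref{eq:aim}). So $\Prob(t_1<\infty\mid\mathcal F_{T_n})\ge p_0$ for
large $n$, and (P2) applies.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal K$ from Lemma~\ref{lem:rec}, and fix $Z$ larger than
$Z_0$ and than $\max_{\mathcal K}|\zeta|$. Then
$\mathcal K\setminus\mathcal G_{a,Z}$ is compact and disjoint from
$\mathcal R$. For a trajectory starting in
$\mathcal G_{a,Z}\setminus\mathcal R$, let $t_2$ be the first time
after $t_1$ at which $r=r_0$. Near the source, both $F$ and
$-\x\cdot\nabla S$ lie between positive multiples of $r^2$.

(i) Let $\Gamma>0$ and $\phi=r^p$. For a sufficiently small
$p\in(0,1)$, near the source,
\[ \mathcal L\phi=\tfrac12pFr^{p-2}(pJ_0F+\Gamma\,\x\cdot\nabla S)
   \le-2\kappa r^{2+p}. \]
After reducing $r_0$, Lemma~\ref{lem:exp} gives at slow states
\begin{gather*}
 \tfrac12(r^p+r^3|\zeta|^2)\le V\le2(r^p+r^3|\zeta|^2),\\
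 LV\le-\kappa r^{2+p}-\lambda r^3|\zeta|^2 .
\end{gather*}
Thus $V$ is a non-negative supermartingale between $t_1$ and $t_2$. By
Lemma~\ref{lem:slow},
\[ \Prob(t_2<\infty)\le4r_0^{-p}\big[a^p+(Z^2+C)a^3\big]. \]
Fix $a$ so that this is at most $1/2$.

Let $0<\beta<p/2$ and $s=t-t_1+2\beta/\lambda$. Between $t_1$ and
$t_2$,
\[ (\partial_t+L)(s^\beta V)\le s^\beta\Big(\frac{2\beta}{s}r^p
   -\kappa r^{2+p}\Big)\le Cs^{\beta-1-p/2}. \]
The last expression is integrable in $s$. Adding its integral over
$[s,\infty)$ to $s^\beta V$ gives a non-negative local supermartingale,
which is almost surely bounded. So $r_t=O(t^{-\beta/p})$ on
$\{t_2=\infty\}$.

The event in (i) therefore has probability at least $1/2$ from every
state of $\mathcal G_{a,Z}$. This set contains a target of the form
used in Lemma~\ref{lem:reach}, so the probability is bounded away from
zero on all of $\mathcal K$. The event is unchanged by time shifts. The
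strong Markov property and (P2) show that it has probability one.

(ii) Let $\Gamma\le0$ and $\phi=-\sqrt r-\nu\log r$, with
$0<\nu\le1$. Near the source $\nabla S\cdot\nabla\phi\ge0$, and
$\Delta\phi=-\frac14r^{-3/2}$. Hence
$\mathcal L\phi\le-2\kappa r^{5/2}$. For a small $r_0<1/e$,
Lemma~\ref{lem:exp} gives at slow states
\begin{gather*}
 \tfrac12r^3|\zeta|^2-C\le V-\nu\log(1/r)\le2r^3|\zeta|^2+C,\\
 LV\le-\kappa r^{5/2},
\end{gather*}
where $r_0$, $C$ and $\kappa$ do not depend on $\nu$.

Take $a=r_0/2$, condition on $\mathcal F_{t_1}$, and choose
$\nu=1/\log(1/r_{t_1})$. Between $t_1$ and $t_2$ the process
$V+\kappa\int r^{5/2}\dd t$ is a supermartingale bounded below, so it
converges. If $t_2$ were infinite, $r$ would stay away from zero and
the integral would diverge. Hence $t_2<\infty$ almost surely. Optional
stopping and Lemma~\ref{lem:slow} now give
\[ \tfrac12r_0^3\,\E|\zeta_{t_2}|^2\le1+2C+2(Z^2+C)a^3 . \]
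This bound is uniform over $\mathcal G_{a,Z}\setminus\mathcal R$. For a
suitable $Z_1$, the trajectory therefore reaches
\[ \mathcal K'=\{r=r_0,\ |\xi|\le K_1r_0^3,\ |\zeta|\le Z_1\} \]
with probability at least $1/2$. This set is compact and disjoint from
$\mathcal R$.

Fix an open disc. By Lemma~\ref{lem:reach}, the probability of visiting
it is bounded away from zero on $\mathcal K'$ and on
$\mathcal K\setminus\mathcal G_{a,Z}$, and hence on
$\mathcal K\setminus\mathcal R$. The trajectory never meets
$\mathcal R$. By (P2), for each integer $n$ the disc is almost surely
visited after time $n$. Applying this to all discs with rational centre
and radius finishes the proof.
\end{pf}

\section{Comparison with the standard vehicle}
\label{sec:comp}

This section draws the consequences of the criterion. We first evaluate
it for the standard vehicle and for concrete filters. We then turn to
the unfiltered controller and to the time needed to reach the source.

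\subsection{Evaluation of the criterion}

Write $\Gamma=k(cJ_0+J_1)+(J_1-cJ_0)$. The first bracket comes from
steering and the second from changes of speed. The term $-cJ_0$ is
negative because the direct connection shortens the runs that point
towards the source. In the standard vehicle it cancels the steering
exactly when $\delta=d$, the geometry simulated in \cite{source}.
Below, \emph{converges} refers to case (i) of
Theorem~\ref{thm:main}, and the alternative is always case (ii).

\begin{corollary}\label{cor}
Assume (A1)--(A3).

(a) The standard vehicle converges if and only if $\delta>d$.

(b) If $\delta\ge d$, every non-zero filter with $b\ge0$ makes the
vehicle converge, at every noise level.

(c) If $\sigma=0$, the vehicle converges if and only if
\[ B(D)>c\,\frac{d-\delta}{d+\delta}. \]

(d) Let $\sigma>0$ and $B(s)=\alpha s/(1+\tau s)^2$, with
$0<\alpha<1/\sup|\nabla S|$. There is $\tau_0>0$, depending only on
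$\alpha,c,\sigma,D$, such that for $0<\tau<\tau_0$ the vehicle
converges for every ratio $\delta/d$.
\end{corollary}

\begin{pf}
In (a), $\Gamma=(k-1)c/D_0$. In (b), $J_1>0$. In (c),
$\rho(t)=e^{-Dt}$, so $J_0=1/D$ and $J_1=B(D)/D$.

In (d), $b(t)=\alpha\tau^{-2}te^{-t/\tau}$, and direct integration
gives $\int_0^\infty b(s)b(t+s)\,\dd s=\frac{\alpha}{4\tau}\int_t^\infty b$.
So (\ref{eq:rho}) becomes
\[ \rho(t)=\exp\Big(-D_0t-\mu\int_0^tb\Big),\quad
   \mu=\sigma^2\Big(c+\frac{\alpha}{4\tau}\Big). \]
Integrating $-\dot\rho$ gives $D_0J_0+\mu J_1=1$. For $t\le\tau$ we
have $\int_0^tb\ge\alpha t^2/(6\tau^2)$, and therefore
\[ J_0\le\tau\sqrt{\frac{3\pi}{2\alpha\mu}}
   +\frac{e^{-\alpha\mu/6}}{D_0}. \]
As $\tau\to0$, $\mu\to\infty$ while $\mu\tau$ stays bounded. Hence
$(D_0+c\mu)J_0\to0$. Once this product is at most one we have
$J_1\ge cJ_0$, and then $\Gamma>0$ for all $k>0$.
\end{pf}

For $\delta\le d$, no choice of the gain $c$ rescues the standard
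vehicle. In the cases above, the temporal connection raises its
probability of convergence from zero to one. The fast filter in (d) has
a price: $J_0$ and $J_1$ both tend to zero with $\tau$, and so do the
drift and diffusion in (\ref{eq:planar}).

\subsection{Motion with the unfiltered derivative}

With exact sensors the filter can be replaced by $B(s)=\alpha s$, as in
\cite{source}. With mechanical heading noise the model is
\begin{equation}\label{eq:ideal}
\begin{gathered}
 \dot\x=\frac{F\hat e}{1-\alpha S_e},\qquad \psi=\theta-k\alpha S_p,\\
 \dd\psi=ckS_p\,\dd t+\sqrt{2D}\,\dd W'.
\end{gathered}
\end{equation}
We assume
\begin{equation}\label{eq:gain}
 0<\alpha\sup|\nabla S|<\min(1,1/k).
\end{equation}
Then $\partial\psi/\partial\theta=1+k\alpha S_e>0$, so $\theta$ is a
smooth function of the state $(\x,\psi)$. For $D=0$, differentiating
$\psi$ recovers the closed-loop differential equations of
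\cite{source}.

\begin{theorem}\label{thm:ideal}
Assume (A1), (\ref{eq:gain}), $D>0$ and $\x_0\ne\zero$. Both
conclusions of Theorem~\ref{thm:main} hold for (\ref{eq:ideal}), with
$\Gamma=(k-1)c/D+(k+1)\alpha$. Thus the vehicle converges almost surely
exactly when $(d+\delta)\,\alpha D>(d-\delta)\,c$.
\end{theorem}

\begin{pf}
Evaluate $\hat e$, $\hat e_p$, $S_e$ and $S_p$ at the angle $\psi$
instead of $\theta$. By (\ref{eq:symbols}),
$\theta=\psi+k\alpha S_p+O(\eta^2)$. The drift of $\psi$ is then
$ckS_p+O(\eta^2)$, and
\[ \dot\x=F\big[\hat e+\alpha S_e\hat e+k\alpha S_p\hat e_p
   +O(\eta^2)\big]. \]
Repeat the proof of Lemma~\ref{lem:exp} for the standard vehicle, where
$\chi=\hat e/D$. Up to $O(\eta^3)$, the only change is that $Q$ gains
the term $\alpha F(S_e\hat e+kS_p\hat e_p)\cdot\nabla\phi$. This term
has the form $\sum_jA_jf_j$, and its average is
$\frac12(k+1)\alpha F\nabla S\cdot\nabla\phi$. So the lemma holds with
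$J_0=1/D$ and the stated $\Gamma$.

The speed lies between two positive multiples of $F$, and the noise is
additive in $\psi$. Any smooth curve that starts along the heading and
avoids the origin is traced for some noise path, which gives
Lemma~\ref{lem:reach}. There are no filter states, so every state with
$0<r\le r_0$ is slow and $t_1=0$. The proofs of Lemma~\ref{lem:rec} and
Theorem~\ref{thm:main} apply without change.
\end{pf}

\subsection{Arrival time under strong heading noise}

When $\delta>d$ both vehicles converge, and one might hope to match the
temporal connection with a better direct connection. Under strong
heading noise this is impossible. Allow the standard vehicle any smooth
connection function, so that
\begin{equation}\label{eq:std}
 \dot\x=F\hat e,\quad
 \dd\theta=-k\nabla F\cdot\hat e_p\,\dd t+\sqrt{2D}\,\dd W' .
\end{equation}
Let $\mathcal O$ be a closed disc centred on the source, and
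$\mathcal A$ a closed disc disjoint from it. Start the vehicle at a
uniformly random position in $\mathcal A$, with an independent uniform
heading. Let $P(T)$ be the probability of reaching $\mathcal O$ by
time $T$.

\begin{theorem}\label{thm:time}
(i) In (\ref{eq:std}), let $F$ be any smooth function with
$0<F\le v_m$ away from the source. Then, for all $T,D>0$,
\[ P(T)\le C\,v_m^2\,T/D, \]
where $C$ depends only on $k$, $\mathcal A$ and $\mathcal O$.

(ii) In (\ref{eq:ideal}), assume (A1) and (\ref{eq:gain}). Assume also
that $\{S\ge\min_{\mathcal A}S\}$ is bounded and contains no critical
point other than the source. Then there are $T$ and $C$, independent of
$D$, such that $P(T)\ge1-C/D$.
\end{theorem}

\begin{pf}
(i) Let $2\ell$ be the distance between the discs. It suffices to bound
the probability that $\sup_{t\le T}|\x_t-\x_0|\ge\ell$, which depends
only on $F$ within distance $\ell$ of $\mathcal A$. Modify $F$
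elsewhere to be smooth and periodic with values in $(0,v_m]$, using a
period that depends only on the discs. We work on the resulting torus
and measure displacements in the plane.

The generator is $L_1+D\partial_\theta^2$, with
$L_1=F\hat e\cdot\nabla-k(\nabla F\cdot\hat e_p)\partial_\theta$. Since
\[ \hat e\cdot\nabla F^{-k}
   -kF^{-1-k}\partial_\theta(\nabla F\cdot\hat e_p)=0, \]
$L_1$ is antisymmetric for the finite measure
$\dd\mathfrak m=(v_m/F)^{1+k}\dd\x\,\dd\theta$. So $\mathfrak m$ is
invariant, and the stationary process reversed at time $T$ has
generator $-L_1+D\partial_\theta^2$.

We use the forward--backward martingale argument of \cite{lyons}. Apply
It\^o's formula to $f=F\hat e$ in both time directions and add the
results. The terms $L_1f$ cancel and $\partial_\theta^2f=-\dot\x$, so
\[ 2D(\x_t-\x_0)=\mathcal M_t+\mathcal M'_T-\mathcal M'_{T-t}. \]
Here $\mathcal M$ and $\mathcal M'$ are martingales in the two
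directions, each with total quadratic variation $2D\int_0^TF^2\dd t$.
Take $p=\max(2,1+k)$. The Burkholder--Davis--Gundy inequality, Jensen's
inequality and stationarity give
\[ \E_{\mathfrak m}\sup_{t\le T}|\x_t-\x_0|^p
   \le C\Big(\frac TD\Big)^{p/2}\int F^p\,\dd\mathfrak m . \]
As $p\ge1+k$, the integral is at most $Cv_m^p$. The density of
$\mathfrak m$ is at least one, so the initial law is at most
$C\mathfrak m$. Markov's inequality gives
$P(T)\le C(v_m^2T/D)^{p/2}$. The claim follows because
$P(T)\le P(T)^{2/p}$.

(ii) Write $\dot\x=\mathcal U(\x,\psi)$. The field $\mathcal U$ and its
first derivatives are bounded. Its mean over $\psi$ is
\[ \bar{\mathcal U}=\frac{F}{2\pi}\int_0^{2\pi}
   \frac{1+k\alpha S_e}{1-\alpha S_e}\,\hat e\,\dd\theta
   =\frac{(k+1)\alpha F}{z(1+z)}\nabla S, \]
where $z=\sqrt{1-\alpha^2|\nabla S|^2}$. Let $\mathcal W$ be the
periodic solution of
$\partial_\psi^2\mathcal W=\bar{\mathcal U}-\mathcal U$ with mean zero.
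It is bounded, with bounded first derivatives. By It\^o's formula,
$\x+\mathcal W/D$ has drift $\bar{\mathcal U}(\x)+O(1/D)$ and noise
coefficient $O(D^{-1/2})$. Let $\bar\x$ solve
$\dot{\bar\x}=\bar{\mathcal U}(\bar\x)$ from $\x_0$. For $D\ge1$, the
inequalities of Doob and Gronwall give
\[ \E\sup_{t\le T}|\x_t-\bar\x_t|^2\le C_T/D . \]

The path $\bar\x$ climbs the gradient, so it stays in the compact set
$\{S\ge\min_{\mathcal A}S\}$. Outside the disc concentric with
$\mathcal O$ and of half its radius, $S(\bar\x)$ increases at a rate
bounded away from zero. So $\bar\x$ enters that smaller disc by a time
$T$ independent of $\x_0\in\mathcal A$. Markov's inequality proves the
claim for $D\ge1$, and taking $C\ge1$ covers $D<1$.
\end{pf}

The top speed of (\ref{eq:ideal}) does not depend on $D$, so the two
vehicles can be compared under the same speed limit. As the noise
grows, the dynamic vehicle approaches a deterministic gradient ascent.
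The standard vehicle needs a time at least proportional to $D$, even if
its connection function is redesigned for each stimulus and noise
level.

\section{Conclusions and Future Work}
\label{sec:concl}

For the model (\ref{eq:model}) under (A1)--(A3), one number decides the
long-term behaviour of Braitenberg vehicle 3a, with or without temporal
perception. The vehicle either converges to the global maximum or keeps
exploring the whole plane, and the shape of the stimulus plays no part
in the alternative. This supports the thesis of \cite{source} in two
global senses. The temporal connection can turn almost sure failure
into almost sure convergence. With exact sensors, single-peaked stimuli
and strong heading noise, it also shortens the arrival time by an
unbounded factor.

Some questions lie outside these results. Theorem~\ref{thm:main} gives
the final rate of approach, but no bound on the time spent at local
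maxima or in the flat tail of the stimulus. The model neglects the
second order effects of the size of the vehicle, including noise on the
forward speed. With these effects the source is no longer a rest point,
and the natural question is how $\Gamma$ controls the time spent near
it. Saturating temporal connections and stimulus dependent noise also
remain to be analysed.

\end{document}
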